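# Exponential lower bounds for the tree inequalities of stochastic dynamic knapsack and lot-sizing sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Ahmed and Nemhauser introduced tree inequalities for stochastic dynamic knapsack and lot-sizing sets. They separated them exactly for knapsack sets with large coefficients, and heuristically otherwise. We show that separation is strongly NP-hard with three stages, even for uncapacitated lot-sizing, where the integer program is polynomially solvable. Relaxing the large-coefficient condition by any constant factor also makes separation NP-hard. We then show that on a tree with $n$ nodes the inequalities can be enforced to relative accuracy $\varepsilon$ by a separation algorithm, or by a linear extended formulation, of complexity $2^{O(1/\varepsilon)}\mathrm{poly}(n)$. The exponent is optimal up to a constant factor: unconditionally for formulations that contain the closure of the inequalities, and under the Exponential Time Hypothesis for algorithms that return a tree inequality.

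## 1 Introduction

The tree inequalities of Guan, Ahmed and Nemhauser [15] combine constraints from different scenarios of a stochastic integer program. In the lot-sizing experiments of [15] they close most of the integrality gap. There are exponentially many of them, so their use depends on separation. Theorem 6 of [15] gives a shortest path algorithm for the stochastic dynamic knapsack set when each coefficient is at least every right-hand side in its subtree. For general coefficients, and for lot-sizing with or without capacities, exact separation is left open in Sections 4 and 5.2 of [15]. This paper determines how far that theorem can be extended.

The tree inequalities generalize the $(\mathcal Q,S_{\mathcal Q})$ inequalities of [16] and are closely related to mixing [5, 18]. For two-stage uncapacitated lot-sizing they give the convex hull [14]. Guan and Miller [17] later showed that the uncapacitated problem is polynomially solvable on every scenario tree. Separation is known to be NP-hard for other families, such as cover inequalities [21] and split cuts [3], but there the underlying integer programs are hard as well. We know of no earlier lower bound for the tree inequalities.

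Let $n$ be the number of nodes and $m$ the number of distinct positive cumulative demands. Call the polyhedron defined by all tree inequalities the *tree closure*. Our upper bounds hold for all trees and capacities. Our lower bounds use three stages and, except in item 2, hold both for the knapsack set and for uncapacitated lot-sizing.

1. Exact separation is strongly NP-hard, and optimizing over the tree closure is NP-hard. For polynomially bounded data, separation takes time $2^m\mathrm{poly}(n)$, and the base 2 is optimal under the Set Cover Conjecture.
2. The hypothesis of Theorem 6 of [15] is sharp. Knapsack separation is NP-hard if it is weakened by any fixed factor $\theta<1$.
3. Linear extended formulations of the tree closure can require $2^{\Omega(n/\log n)}$ inequalities.
4. The tree closure can be approximated from outside, to relative accuracy $\varepsilon$, with $O(3^{1/\varepsilon}mn)$ inequalities. Some instances with $\mathrm{poly}(1/\varepsilon)$ nodes require $2^{\Omega(1/\varepsilon)}$. Under the Exponential Time Hypothesis, $2^{\Theta(1/\varepsilon)}$ is also the right dependence on $\varepsilon$ for approximate separation.

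Thus, for uncapacitated lot-sizing, the relaxation is harder than the integer program that it relaxes. The lower bounds concern the tree inequalities themselves and do not apply to stronger relaxations; see Section 6.4.

Section 2 fixes notation and states the results that we quote. Section 3 proves the upper bounds. Section 4 embeds set systems in scenario trees. Sections 5 and 6 use the embedding for exact and approximate separation, and Section 7 concludes.

## 2 Notation and Preliminaries

### 2.1 The sets and their tree inequalities

A scenario tree has node set $\mathcal V$ and root $0$. The path from the root to $i$ is $\mathcal P(i)$, and the subtree rooted at $j$ has node set $\mathcal V(j)$. Each node has rational data $a_j>0$ and $b_j\ge0$, with $b$ nondecreasing along paths from the root. We call the $m$ distinct positive values of $b$ the *levels*. We write $[q]=\{1,\dots,q\}$, $t^+=\max\{t,0\}$ and $z(A)=\sum_{i\in A}z_i$.

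The stochastic dynamic knapsack set and the stochastic lot-sizing set are

$$X_{\rm SDK}=\Big\{(s,y)\in\mathbb R_+\times\{0,1\}^{\mathcal V}:\ s+\sum_{j\in\mathcal P(i)}a_jy_j\ge b_i,\ i\in\mathcal V\Big\},$$

$$X_{\rm SLP}=\Big\{(s,x,y)\in\mathbb R_+\times\mathbb R_+^{\mathcal V}\times\{0,1\}^{\mathcal V}:\ s+\sum_{j\in\mathcal P(i)}x_j\ge b_i,\ x_i\le a_iy_i,\ i\in\mathcal V\Big\}.$$

Put $B_j=\max\{b_i:i\in\mathcal V(j)\}$. If $a_j\ge B_j$ for all $j$, the first set has *large coefficients* and the second is *uncapacitated*.

A nonempty set $R=\{i_1,\dots,i_K\}$ is *admissible* if $0<b_{i_1}<\dots<b_{i_K}$. Put $b(R)=b_{i_K}$. Define $z^R\in\mathbb R_+^{\mathcal V}$ by $z^R_{i_k}=b_{i_k}-b_{i_{k-1}}$, with $b_{i_0}=0$ and all other entries zero. For $0<t\le b(R)$, let $\rho_R(t)$ be the first node $i$ of $R$ with $b_i\ge t$. Then $z_i^R$ is the length of the interval $\rho_R^{-1}(i)$.

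The *load* of node $j$ under a vector $z$ is $\lambda_j(z)=z(\mathcal V(j))$. The tree inequalities for the two sets, (20) and (31) in [15], are

$$s+\sum_{j\in\mathcal V}\min\{a_j,\lambda_j(z^R)\}\,y_j\ge b(R),\tag{1}$$

$$s+\sum_{j\in S}x_j+\sum_{j\notin S}\min\{a_j,\lambda_j(z^R)\}\,y_j\ge b(R),\qquad S\subseteq\mathcal V.\tag{2}$$

Allowing ties in $R$, or nodes of zero load in $S$, adds only dominated inequalities. The strengthening in Theorem 3 of [15] replaces an inequality (1) by another tree inequality with the same right-hand side. Our results therefore apply to the strengthened family too.

### 2.2 Closures, separation and formulations

Let $D=\{(s,x,y):s\ge0,\ 0\le y_j\le1,\ 0\le x_j\le a_jy_j\text{ for all }j\}$. For a point of $D$ define

$$F(z)=s+\sum_{j\in\mathcal V}\min\{x_j,\lambda_j(z)y_j\}.$$

This function of $z\ge 0$ is concave and nondecreasing. The smallest left-hand side of (2) over all $S$ is $F(z^R)$. For the knapsack set we always put $x_j=a_jy_j$, and then $F(z^R)$ is the left-hand side of (1).

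For either set and $0\le\varepsilon<1$, let $\mathcal C(\varepsilon)$ consist of the points of $D$ with

$$F(z^R)\ge(1-\varepsilon)\,b(R)\quad\text{for all admissible }R.$$

The *tree closure* is $\mathcal C=\mathcal C(0)$.

The *$\varepsilon$-separation problem* asks, for a given rational point of $D$, either to return a violated tree inequality or to assert correctly that the point lies in $\mathcal C(\varepsilon)$.

An *$\varepsilon$-formulation* is a linear system, possibly with extra variables, whose projection $P$ satisfies $\mathcal C\subseteq P\subseteq\mathcal C(\varepsilon)$. Its *size* is its number of inequalities. We say *exact* when $\varepsilon=0$.

**Lemma 1** *Given a knapsack instance, form the uncapacitated lot-sizing instance with the same tree, the same $b$, and capacities $\max\{a_j,B_j\}$. Then $(s,y)$ lies in $\mathcal C(\varepsilon)$ for the first if and only if $(s,(a_jy_j)_j,y)$ lies in $\mathcal C(\varepsilon)$ for the second.*

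**Proof:** In both cases membership in $D$ means $s\ge0$ and $0\le y\le1$, and the two functions $F$ coincide. □

It therefore suffices to prove lower bounds for the knapsack set and upper bounds for the lot-sizing set.

### 2.3 Results from the literature

The nonnegative rank $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices with sum $M$. We write $\operatorname{xc}(Q)$ for the least size of a linear extended formulation of a polytope $Q$.

**Fact A** (Yannakakis [26]; see also [2]) *Suppose a polyhedron $P$ has an extended formulation of size $N$. Then every matrix of slacks of valid inequalities for $P$ at points of $P$ has nonnegative rank at most $N+1$. For a polytope $Q$ of positive dimension, $\operatorname{xc}(Q)$ is the nonnegative rank of its facet–vertex slack matrix.*

**Fact B** (Göös, Jain and Watson [11]) *There is a family of bounded-degree graphs on $\nu$ vertices whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$.*

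For $f:\{-1,1\}^k\to\mathbb R_+$, let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions, each depending on at most $d$ coordinates.

**Fact C** (Kothari, Meka and Raghavendra [22, Theorem 1.7]) *There are constants $c_1,c_2>0$ and explicit functions $g_\ell:\{0,1\}^\ell\times\{0,1\}^\ell\to\{-1,1\}$ with the following property. Let $f:\{-1,1\}^k\to\mathbb R_+$ have mean 1, and let $\ell\ge c_2\log k$. Then the matrix $M(\alpha,\gamma)=f(g_\ell(\alpha_1,\gamma_1),\dots,g_\ell(\alpha_k,\gamma_k))$ satisfies*

$$\operatorname{rank}_+M\ge2^{c_1\ell\,(\deg_+(f+1/k)-8\deg f)}.$$

**Fact D** (Grigoriev [12], Schoenebeck [25]) *There are an integer $\Delta$ and a constant $\delta>0$ such that, for all large $k$, some list of $q=\Delta k$ parity equations, each on three of $k$ variables, has the following properties. The number $\operatorname{viol}(\zeta)$ of violated equations is at least $3q/8$ for every $\zeta\in\{-1,1\}^k$. There is a linear functional $\tilde E$ on functions of $\zeta$ with $\tilde E[1]=1$ and $\tilde E[\operatorname{viol}]=0$ that is nonnegative on all nonnegative functions of at most $\delta k$ coordinates.*

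The Exponential Time Hypothesis (ETH) excludes a $2^{o(|V|+|E|)}$ algorithm for vertex cover. For some $\delta_0>0$ it also excludes an $O(2^{\delta_0|V|})$ algorithm for 3-colouring [19]. The Set Cover Conjecture [4] excludes, for every $\delta_0>0$, an algorithm for set cover on $m$ elements whose time is $(2-\delta_0)^m$ times a polynomial in the input length.

## 3 From Trees to Grids

We first show that the search for a violated inequality need not be confined to the vectors $z^R$. Let

$$Z=\{z\in\mathbb R_+^{\mathcal V}:\ z(\{i:b_i\le t\})\le t\ \text{ for all }t\ge0\}.$$

Every $z^R$ lies in $Z$, and $z^R(\mathcal V)=b(R)$.

**Lemma 2** *Given a point of $D$ and $z\in Z$ with $F(z)<z(\mathcal V)$, a violated tree inequality can be found in polynomial time.*

**Proof:** Let $S=\{j:x_j\le\lambda_j(z)y_j\}$ and $\mu_i=y(\mathcal P(i)\setminus S)$. For every $z'\ge0$,

$$F(z')-z'(\mathcal V)\le s+x(S)+\sum_i(\mu_i-1)z_i',\tag{3}$$

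with equality at $z'=z$.

The set $Z$ is the polymatroid with rank function $A\mapsto\max_{i\in A}b_i$. Hence the greedy algorithm [6] minimizes the right-hand side of (3) over $Z$. It scans the nodes with $\mu_i<1$ in nondecreasing order of $\mu_i$, and gives each node the amount by which it raises the running maximum of $b$. Its output is $0$ or a vector $z^R$. The minimum is negative and $s+x(S)\ge0$, so the output is not $0$. By (3), $F(z^R)<b(R)$. □

A *grid* is a sequence $0=t_0<t_1<\dots<t_q$. Its $u$th *piece* $(t_{u-1},t_u]$ has length $w_u$. An *assignment* of a set $W\subseteq[q]$ is a map $\sigma:W\to\mathcal V$ with $b_{\sigma(u)}\ge t_u$ for all $u$. It defines the *grid vector* $\sum_{u\in W}w_ue_{\sigma(u)}$, where $e_i$ is a unit vector. Grid vectors lie in $Z$, because nodes with $b_i\le t$ receive only pieces contained in $(0,t]$.

The next lemma uses a recursion over subsets in the style of the send-and-split method [7].

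**Lemma 3** *For a grid with $q$ pieces, $F(z)-z(\mathcal V)$ can be minimized over grid vectors in $O(3^qn)$ arithmetic operations. The set of points of $D$ for which this minimum is nonnegative has an extended formulation of size $O(3^qn)$.*

**Proof:** Let $j$ have children $j_1,\dots,j_d$. Let $H_j(W)$ be the minimum of $\sum_{i\in\mathcal V(j)}\min\{x_i,\lambda_iy_i\}$ over assignments of $W$ into $\mathcal V(j)$. Let $G_{j,l}(W)$ be the minimum of the same sum without the term $i=j$, over assignments into $\{j\}\cup\mathcal V(j_1)\cup\dots\cup\mathcal V(j_l)$.

Then $G_{j,0}(W)$ is $0$ if $t_u\le b_j$ for all $u\in W$, and is $+\infty$ otherwise. Moreover,

$$G_{j,l}(W)=\min_{W'\subseteq W}\{G_{j,l-1}(W\setminus W')+H_{j_l}(W')\},$$

$$H_j(W)=\min\{G_{j,d}(W)+x_j,\ G_{j,d}(W)+w(W)y_j\}.$$

The required minimum is $\min_W\{s+H_0(W)-w(W)\}$. There are $3^q$ pairs $W'\subseteq W$ for each edge of the tree, which gives the operation count.

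Which entries are infinite does not depend on the point. Introduce a variable for each finite entry and fix the finite $G_{j,0}(W)$ at zero. Require every other variable to be at most each finite expression in its minimum. Add $s+H_0(W)\ge w(W)$ for each finite $H_0(W)$.

By induction, any solution has its variables bounded above by the true values. The true values satisfy the recursion inequalities. Hence the system is solvable exactly when the minimum is nonnegative. □

**Theorem 1** *The following hold for both sets, on every scenario tree and for all $a$ and $b$.*

*(a) Exact separation takes $3^m\mathrm{poly}(n)$ arithmetic operations, and there is an exact formulation of size $O(3^mn)$.*

*(b) Suppose $b$ is integral, and both $\max_i b_i$ and a common denominator of the given point are bounded by a polynomial in $n$. Then $2^m\mathrm{poly}(n)$ operations suffice.*

*(c) For $0<\varepsilon<1$, $\varepsilon$-separation takes $3^{1/\varepsilon}\mathrm{poly}(n)$ arithmetic operations, and there is an $\varepsilon$-formulation of size $O(3^{1/\varepsilon}mn)$.*

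**Proof:** (a) Use the grid of all levels. Every $z^R$ is a grid vector, so Lemmas 2 and 3 apply.

(b) After scaling, the finite entries in Lemma 3 are polynomially bounded integers. Each table $G_{j,l}$ is a min-sum subset convolution, which for such entries takes $2^m\mathrm{poly}(n)$ operations [1].

(c) We use a randomly shifted form of linear grouping [9]. Let $k=\lceil1/\varepsilon\rceil$. For each level $B$, take the grid $t_u=uB/k$, $u=0,\dots,k-1$. It has fewer than $1/\varepsilon$ pieces. By Lemmas 2 and 3, it suffices to show that a point of $D\setminus\mathcal C(\varepsilon)$ has $F(z)<z(\mathcal V)$ for a vector of one of these $m$ grids.

Suppose $F(z^R)<(1-\varepsilon)B$, where $B=b(R)$. Let $U$ be uniform on $(0,1]$. Assign each piece $u\in[k-1]$ to $\rho_R((u+U)B/k)$. This gives a random grid vector $z$ with $z(\mathcal V)=(1-1/k)B$.

The expectation of $z_i$ is the length of $\rho_R^{-1}(i)\cap(B/k,B]$, so $\mathbb Ez\le z^R$. Concavity and monotonicity give

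$$\mathbb EF(z)\le F(\mathbb Ez)\le F(z^R)<(1-\varepsilon)B\le(1-1/k)B.$$

Hence some outcome has $F(z)<z(\mathcal V)$. □

With two stages there is no exponential cost. In that case

$$F(z^R)=s+\min\{x_0,b(R)y_0\}+\sum_{k:\,i_k\ne0}\min\{x_{i_k},(b_{i_k}-b_{i_{k-1}})y_{i_k}\},$$

and for each value of $b(R)$ this is minimized by a shortest path computation. The three stages used below are therefore the fewest possible for hardness.

## 4 From Set Systems to Trees

Truncating a coefficient at $a_j$ turns a cost per unit of load into a fixed charge. We use fixed charges to pay for sets, and levels to represent elements. The obstacle is that a node can serve every level below its own. We neutralize this with prices that increase with the level.

Let $\mathcal A$ be an indexed family of nonempty subsets of $[m]$, with $m\ge3$. The three-stage knapsack instance $I(\mathcal A)$ is defined as follows.

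- The root has a child $o$, and a child $A$ for each $A\in\mathcal A$. These nodes and the root have $b=0$.
- Node $o$ has a child $(o,u)$ for each $u\in[m]$. Node $A$ has a child $(A,u)$ for each $u\in A$. These leaves have $b=u$.
- Each node $A\in\mathcal A$ has $a_A=1$. All other nodes have $a_j=m$.

There are $m$ levels and $n=2+m+\sum_A(1+|A|)$ nodes. For $c\in[0,m]^{\mathcal A}$ and $v\ge0$, define the point $p(c,v)$ by

$$s=\frac{m-1}2+\frac vm,\qquad y_0=y_o=0,\qquad y_A=\frac{c_A}m,\qquad y_{(o,u)}=\frac um,\qquad y_{(A,u)}=\frac{u-1}m.$$

Since $s\ge1$, this point satisfies the linear relaxation of $X_{\rm SDK}$. Put

$$\operatorname{val}(c)=\max_{\mathcal S\subseteq\mathcal A}\Big\{\big|\textstyle\bigcup\mathcal S\big|-c(\mathcal S)\Big\}.$$

**Lemma 4** *(i) The point $p(c,v)$ lies in $\mathcal C$ if and only if $\operatorname{val}(c)\le v$.*

*(ii) Let $\mathcal S\subseteq\mathcal A$ be an inclusion-minimal cover of $[m]$. There is an admissible $R$ with $b(R)=m$ such that, at every point $p(c,v)$,*

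$$F(z^R)-m=\frac{v-m+c(\mathcal S)}m.$$

**Proof:** An admissible $R$ consists of leaves, and its loads are integers at most $m$. Let $\mathcal S(R)$ be the family of nodes $A\in\mathcal A$ with positive load. Then

$$F(z^R)=s+\frac{c(\mathcal S(R))}m+\sum_{u=1}^{b(R)}y_{\rho_R(u)}.\tag{4}$$

The leaf $\rho_R(u)$ has level at least $u$. Hence $y_{\rho_R(u)}\ge u/m$, unless $\rho_R(u)=(A,u)$ for some $A\in\mathcal S(R)$. In that case $y_{\rho_R(u)}=(u-1)/m$ and $u\in\bigcup\mathcal S(R)$. Since $\sum_{u=1}^m(1-u/m)=(m-1)/2$, we obtain

$$F(z^R)-b(R)\ge s+\frac{c(\mathcal S(R))-|\bigcup\mathcal S(R)|}m-\sum_{u=1}^{b(R)}\Big(1-\frac um\Big)\ge\frac{v-\operatorname{val}(c)}m.$$

This proves that $\operatorname{val}(c)\le v$ is sufficient in (i).

Conversely, let $\mathcal S\subseteq\mathcal A$. Form $R$ from one leaf $(A,u)$ with $A\in\mathcal S$ for each $u\in\bigcup\mathcal S$, and the leaf $(o,u)$ for every other $u$. Then $b(R)=m$ and $\mathcal S(R)\subseteq\mathcal S$. Equation (4) becomes

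$$F(z^R)-m=\frac{v+c(\mathcal S(R))-|\bigcup\mathcal S|}m.$$

If $\mathcal S$ attains $\operatorname{val}(c)>v$, this is negative, which completes (i). In a minimal cover, each set has an element that lies in no other set of the cover. Then $\mathcal S(R)=\mathcal S$, which gives (ii). □

Suppose that $\mathcal A$ covers $[m]$ and $c\in[0,1]^{\mathcal A}$. Let $\tau(c)$ be the minimum cost of a cover. Adding a set that contains an uncovered element never decreases $|\bigcup\mathcal S|-c(\mathcal S)$. Hence

$$\operatorname{val}(c)=m-\tau(c)\ge 0.\tag{5}$$

**Example 1** Let $m=3$, $A=\{1,2\}$, $A'=\{2,3\}$, $c=\mathbf 1$ and $v=0$. The cover $\{A,A'\}$ gives $R=\{(A,1),(A,2),(A',3)\}$ and the inequality

$$s+3y_0+y_A+y_{A'}+y_{(A,1)}+y_{(A,2)}+y_{(A',3)}\ge3.$$

Its left-hand side at $p(c,v)$ is $8/3$. Node $A$ has load 2, and without truncation the left-hand side would be 3. The shortest path computation of [15] uses untruncated coefficients, so it rates this set $R$ as not violated. □

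## 5 Exact separation

### 5.1 Complexity

**Theorem 2** *On three-stage trees, it is strongly NP-complete to decide whether a given point of the linear relaxation violates a tree inequality. This holds for the knapsack set and for uncapacitated lot-sizing. Even for data as in Theorem 1(b), there is no $2^{o(n)}$ algorithm under ETH, and no $(2-\delta_0)^m\mathrm{poly}(n)$ algorithm with $\delta_0>0$ under the Set Cover Conjecture.*

**Proof:** The set $R$ is a certificate, so the problem is in NP.

Take a set cover instance $\mathcal A$ on $[m]$ with budget $d$. We may assume $m\ge3$, $\bigcup\mathcal A=[m]$ and $d\le m-1$. By Lemma 4 and (5), the point $p(\mathbf 1,m-d-1)$ violates a tree inequality exactly when $\tau(\mathbf 1)\le d$.

The data are integers at most $m$, and the point has common denominator $2m$. The number of levels equals the number of elements. For vertex cover, the elements are the edges and the sets are the stars of the vertices, so $n=O(|V|+|E|)$. All claims follow, using Lemma 1 for lot-sizing. □

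Enumerating all sets $R$ takes $2^n\mathrm{poly}(n)$ operations. Under ETH, only the constant in this exponent can be improved.

**Corollary 1** *For both models in Theorem 2, minimizing a nonnegative linear objective over the tree closure of a three-stage instance is NP-hard under Turing reductions.*

**Proof:** For uncapacitated lot-sizing, let

$$\mathcal C^\uparrow=\{(s,x,y):\ s\ge0,\ x\ge0,\ 0\le y\le1,\ F(z^R)\ge b(R)\text{ for all admissible }R\}.$$

This is a polyhedron defined by inequalities of polynomial encoding length, and $\mathcal C^\uparrow\cap D=\mathcal C$. Since $\lambda_j(z^R)\le B_j\le a_j$, replacing $x_j$ by $\min\{x_j,a_jy_j\}$ changes no value $F(z^R)$. So, for a nonnegative objective, a minimizer over $\mathcal C$ is also a minimizer over $\mathcal C^\uparrow$.

Other objectives reduce to this case. A negative cost on $s$ or $x_j$ makes the problem over $\mathcal C^\uparrow$ unbounded. A negative cost on $y_j$ can be replaced by zero, with $y_j$ raised to 1 afterwards.

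The equivalence of optimization and separation [13] now reduces membership in $\mathcal C^\uparrow$ to the stated problem, and Theorem 2 applies. For the knapsack set, use the same argument on $\mathcal C$ itself. □

In contrast, a nonnegative objective can be minimized over the uncapacitated set $X_{\rm SLP}$ in polynomial time [17]. The initial stock is modelled by an extra root with no set-up cost.

### 5.2 Special case: Almost large coefficients

Theorem 6 of [15] gives polynomial separation of (1) when $a_j\ge B_j$ for all $j$.

**Theorem 3** *For every fixed $\theta<1$, it is NP-complete to decide whether a point of the linear relaxation violates an inequality (1), even on three-stage instances with $a_j\ge\theta B_j$ for all $j$.*

**Proof:** Fix an integer $N\ge2$ with $1-1/N\ge\theta$. Take sets $A_1,\dots,A_k$ covering $[\nu]$, with $\nu\ge3$ and cover number $\tau$, and a budget $d\le\nu-1$. Put $q=\nu+k$ and define a grid by

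$$t_u=u\quad(u\le\nu),\qquad t_{\nu+h}=\nu N^h\quad(h\in[k]).$$

Then $w_{\nu+h}=(1-1/N)t_{\nu+h}\ge\nu$.

Use the tree of Section 4 for the sets $A_h\cup\{\nu+h\}\subseteq[q]$, and denote the second-stage node of the $h$th set by $h$. Give each leaf $(\cdot,u)$ the right-hand side $t_u$. Set $a_h=w_{\nu+h}$, and set $a_j=qt_q$ at all other nodes. Since $B_h=t_{\nu+h}$, we have $a_j\ge\theta B_j$ everywhere. All numbers have polynomial encoding length.

Let $v=\nu-d-1$ and define

$$s=\sum_{u=1}^qw_u\Big(1-\frac uq\Big)+\frac vq,\qquad y_0=y_o=0,\qquad y_h=\frac1q,\qquad y_{(o,u)}=\frac uq,$$

$$y_{(h,u)}=\frac{u-1}q\quad(u\in A_h),\qquad y_{(h,\nu+h)}=\frac{\nu+h-1+1/a_h}q.$$

This point satisfies the linear relaxation, because $s\ge1$ and every leaf $i$ with $b_i>1$ has $a_iy_i\ge t_q$.

Put $Y_i=q\,y(\mathcal P(i))$. Every leaf $(\cdot,u)$ has $Y=u$, except that $Y_{(h,\nu+h)}=\nu+h+1/a_h$. Fix an admissible $R$, and assign each piece $u$ with $t_u\le b(R)$ to $\rho_R(t_u)$. Call $w_u(Y_{\rho_R(t_u)}-u)\ge0$ the *surcharge* of this piece.

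From $\min\{a_h,\lambda_h\}=\lambda_h-(\lambda_h-a_h)^+$ and the definition of $s$ we get

$$q\,(F(z^R)-b(R))\ge v+(\text{total surcharge})-\sum_h(\lambda_h-a_h)^+,\tag{6}$$

with equality when $b(R)=t_q$.

Let $\kappa_h$ be the number of pieces $u\le\nu$ assigned to $(h,u)$. Let $\iota_h$ be the total length of the pieces $u$ assigned to leaves $(h,u')$ with $u'>u$. The latter pieces have total surcharge at least $\iota_h$. There are two cases.

(a) Piece $\nu+h$ is not assigned to $(h,\nu+h)$. Then $\lambda_h=\kappa_h+\iota_h$. Since $\kappa_h\le\nu\le a_h$, we have $(\lambda_h-a_h)^+\le\iota_h$. The net contribution of the subtree of $h$ to (6) is nonnegative.

(b) Piece $\nu+h$ is assigned to $(h,\nu+h)$. Its surcharge is 1, and $(\lambda_h-a_h)^+=\kappa_h+\iota_h$. The net contribution is at least $1-\kappa_h$.

Let $J$ be the set of indices in case (b). Then $\sum_{h\in J}\kappa_h\le|\bigcup_{h\in J}A_h|$. By (5), the right-hand side of (6) is at least $v-(\nu-\tau)=\tau-d-1$.

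This value is attained. Let $J$ index a minimum cover. Put into $R$ one leaf $(h,u)$ with $h\in J$ for each $u\le\nu$. Add $(h,\nu+h)$ for $h\in J$ and $(o,\nu+h)$ for $h\notin J$. Then $b(R)=t_q$, the total surcharge is $\tau$, and $\sum_h(\lambda_h-a_h)^+=\nu$.

Hence a violated inequality exists exactly when $\tau\le d$. □

### 5.3 Extended formulations

**Theorem 4** *There are three-stage instances, of the knapsack set and of uncapacitated lot-sizing, for which every exact formulation of the tree closure has size $2^{\Omega(n/\log n)}$.*

**Proof:** Let $G=(V,E)$ have at least three edges and no isolated vertices. Let $\mathcal A$ be its family of stars, indexed by $V$, so that $m=|E|$. Suppose the closure of $I(\mathcal A)$ has an exact formulation of size $N$.

For $c\in[0,1]^V$, the point $p(c,m-\tau(c))$ lies in $\mathcal C$ by Lemma 4(i) and (5). By Lemma 4(ii), its slack in the inequality of a minimal vertex cover $\mathcal S$ is $(c(\mathcal S)-\tau(c))/m$. By Fact A, any matrix of these values has nonnegative rank at most $N+1$.

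Apart from nonnegativity, each facet of the stable set polytope $\operatorname{STAB}(G)$ has the form $c\chi\le c(V)-\tau(c)$ with $c\in[0,1]^V$. For each stable set $J$, fix a minimal vertex cover $\mathcal S_J\subseteq V\setminus J$. The slack of $J$ in this facet is

$$\big(c(\mathcal S_J)-\tau(c)\big)+c\big(V\setminus(J\cup\mathcal S_J)\big).$$

The second term defines a matrix of nonnegative rank at most $|V|$. The nonnegativity facets add at most $|V|$ more. Hence

$$\operatorname{xc}(\operatorname{STAB}(G))\le N+1+2|V|.$$

Apply this to the graphs of Fact B, for which $n=O(|V|)$. Isolated vertices can be deleted first, since each affects the extension complexity by at most 2. □

## 6 Approximate separation

In Theorem 2 the relative violation can be as small as $1/m^2$. To match Theorem 1(c) we need hard instances with relative violation of order $1/m$.

### 6.1 Encoding constraint systems

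Consider $k$ variables with values in $\Sigma=\{0,1\}^\ell$, and a list of $q$ *scopes* $e\subseteq[k]$, each of size $r$. A *penalty* $\pi$ consists of functions $\pi_e:\Sigma^e\to\{0,1\}$. For $\alpha\in\Sigma^k$, put $\pi(\alpha)=\sum_e\pi_e(\alpha|_e)$.

We test consistency with complementary sets, as in the set cover reductions of [8, 24]. An error-correcting code keeps the number of elements linear in $\ell$. Codes play a similar role in [20].

**Lemma 5** *Given $\ell$ and the scopes, there is an instance $I(\mathcal A)$ with $m=48rq\ell$ levels and $O(2^{r\ell}m)$ nodes. It has admissible sets $R_\alpha$, $\alpha\in\Sigma^k$, with $b(R_\alpha)=m$ and the following property. For every penalty $\pi$ and every $h\in[0,q]$ there is a point $p_{\pi,h}$ of the linear relaxation such that*

*(i) $p_{\pi,h}\in\mathcal C$ if $\pi(\alpha)\ge h$ for all $\alpha$, and*

*(ii) at $p_{\pi,h}$ we have $F(z^{R_\alpha})-m=2\ell(\pi(\alpha)-h)/m$ for all $\alpha$.*

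*For fixed $r$ and integral $h$, the instance and the point can be computed from the tables $\pi_e$ in time $2^{O(\ell)}\mathrm{poly}(k,q)$.*

**Proof:** Choose a code $\mathrm{Enc}:\Sigma\to\{0,1\}^{8\ell}$ with pairwise Hamming distances at least $2\ell$. A ball of radius $2\ell$ has at most $2^{8\ell H(1/4)}<2^{7\ell}$ points, where $H$ is the binary entropy. Hence greedy selection finds such a code in time $2^{O(\ell)}$.

Introduce *test elements* $(e,i,t,\beta)$ for each scope $e$, each $i\in e$, $t\in[8\ell]$ and $\beta\in\{0,1\}$. There are $m_0=16rq\ell$ of them. The sets come in *groups*.

- Each variable $i$ that occurs in a scope has a group of sets $A_{i,\sigma}$, $\sigma\in\Sigma$. The test elements of $A_{i,\sigma}$ are $(e,i,t,\mathrm{Enc}(\sigma)_t)$ for all $e\ni i$ and all $t$.
- Each scope $e$ has a group of sets $A_{e,\omega}$, $\omega\in\Sigma^e$. The test elements of $A_{e,\omega}$ are $(e,i,t,1-\mathrm{Enc}(\omega_i)_t)$ for all $i\in e$ and all $t$.

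All sets in a group $\Gamma$ have the same number $d_\Gamma$ of test elements, and $\sum_\Gamma d_\Gamma=m_0$. For each group, create $2d_\Gamma$ further elements and add them to all sets of that group. The ground set now has $m=3m_0$ elements, and we identify it with $[m]$. Each group has at most $2^{r\ell}$ sets, each of size $3d_\Gamma$, which gives the bound on the number of nodes.

Define

$$c(A_{i,\sigma})=d_i,\qquad c(A_{e,\omega})=d_e+2\ell\pi_e(\omega),\qquad p_{\pi,h}=p(c,\,2m_0-2\ell h).$$

Every cost in group $\Gamma$ lies in $[d_\Gamma,2d_\Gamma]\subseteq[0,m]$, and $2m_0-2\ell h\ge0$. So the point is well defined.

Some family attaining $\operatorname{val}(c)$ has exactly one set from each group. Indeed, deleting a set when another of its group remains loses at most $d_\Gamma$ elements and saves at least $d_\Gamma$. Adding a set from an absent group gains at least $2d_\Gamma$ elements and costs at most $2d_\Gamma$.

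Write such a family as $\{A_{i,\alpha_i}\}_i\cup\{A_{e,\omega^e}\}_e$, choosing $\alpha_i$ arbitrarily for variables in no scope. The two elements $(e,i,t,\cdot)$ are both covered if $\mathrm{Enc}(\alpha_i)_t=\mathrm{Enc}(\omega^e_i)_t$. Otherwise exactly one is covered. Hence

$$\operatorname{val}(c)=2m_0-\sum_e\Big(2\ell\pi_e(\omega^e)+\sum_{i\in e}\operatorname{dist}\big(\mathrm{Enc}(\alpha_i),\mathrm{Enc}(\omega^e_i)\big)\Big).$$

The term for $e$ equals $2\ell\pi_e(\alpha|_e)$ if $\omega^e=\alpha|_e$, and is at least $2\ell$ otherwise. Thus $\operatorname{val}(c)\le2m_0-2\ell\pi(\alpha)$, and Lemma 4(i) gives (i).

For any $\alpha$, the family with $\omega^e=\alpha|_e$ for all $e$ partitions $[m]$ and costs $m_0+2\ell\pi(\alpha)$. Let $R_\alpha$ be the set that Lemma 4(ii) associates with this cover. Then

$$m\,(F(z^{R_\alpha})-m)=(2m_0-2\ell h)-3m_0+(m_0+2\ell\pi(\alpha))=2\ell(\pi(\alpha)-h),$$

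which is (ii). □

### 6.2 Size of approximate formulations

**Theorem 5** *There is a constant $\kappa>0$ such that, for every sufficiently small $\varepsilon>0$, some three-stage instance has no $\varepsilon$-formulation of size less than $2^{\kappa/\varepsilon}$. The instance has $(1/\varepsilon)^{O(1)}$ nodes and integer data of magnitude $O(1/\varepsilon)$. This holds for the knapsack set and for uncapacitated lot-sizing.*

**Proof:** For large $k$, take the $q=\Delta k$ equations of Fact D and put

$$f(\zeta)=\frac{4\operatorname{viol}(\zeta)}q-1.$$

Then $f\ge1/2$ and $\deg f\le3$. Each equation is violated by half of all assignments, so $f$ has mean 1. Since $\tilde E[f+1/k]=-1+1/k<0$, we have $\deg_+(f+1/k)>\delta k$. With $\ell=\lceil c_2\log k\rceil$, the matrix $M$ of Fact C therefore satisfies

$$\operatorname{rank}_+M\ge2^{c_1\ell(\delta k-24)}.\tag{7}$$

Apply Lemma 5 with $r=3$ to the scopes of the equations. The instance has $m=144q\ell$ levels and $k^{O(1)}$ nodes. Put

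$$\varepsilon_k=\frac{\ell q}{4m^2}=\frac1{576\,m}.$$

We turn each column of $M$ into a penalty, in the manner of [11, Section 4.2]. For $\gamma\in\Sigma^k$, let $\pi^\gamma_e(\omega)=1$ exactly when the values $g_\ell(\omega_i,\gamma_i)$, $i\in e$, violate equation $e$. Then

$$\pi^\gamma(\alpha)=\operatorname{viol}\big(g_\ell(\alpha_1,\gamma_1),\dots,g_\ell(\alpha_k,\gamma_k)\big)\ge3q/8$$

for all $\alpha$. By Lemma 5(i), the point $p^\gamma=p_{\pi^\gamma,3q/8}$ lies in $\mathcal C$.

Let $\varepsilon\le\varepsilon_k$, and let $P$ be the projection of an $\varepsilon$-formulation of size $N$. Then $P$ contains every $p^\gamma$. The inequality $F(z^{R_\alpha})\ge(1-\varepsilon_k)m$ is linear in $(s,y)$ and valid for $P$. By Lemma 5(ii), its slack at $p^\gamma$ is

$$\frac{2\ell}m\Big(\pi^\gamma(\alpha)-\frac{3q}8\Big)+\frac{\ell q}{4m}=\frac{2\ell}m\Big(\pi^\gamma(\alpha)-\frac q4\Big)=\frac{\ell q}{2m}\,M(\alpha,\gamma).$$

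Fact A and (7) give $N+1\ge2^{c_1\ell(\delta k-24)}=2^{\Omega(m)}$.

Finally, given a small $\varepsilon$, take the largest $k$ with $\varepsilon\le\varepsilon_k$. The ratios $\varepsilon_k/\varepsilon_{k+1}$ are bounded, so $m=\Theta(1/\varepsilon)$. Lemma 1 transfers the result to lot-sizing. □

### 6.3 Running time

**Theorem 6** *Assume ETH, and let $L$ denote the input length. There is no constant $d$ such that, for every $\eta>0$, $\varepsilon$-separation on three-stage trees can be solved in time $O(2^{\eta/\varepsilon}L^d)$. In particular, time $2^{o(1/\varepsilon)}L^{O(1)}$ is impossible. This holds for the knapsack set and for uncapacitated lot-sizing.*

**Proof:** Suppose such a $d\ge1$ exists, and fix $k\ge2$. Given a graph on $\nu\ge k$ vertices, divide the vertices into $k$ blocks of size at most $\lceil\nu/k\rceil$. Encode a colouring of a block by $\ell=2\lceil\nu/k\rceil$ bits.

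Use the $q=\binom k2$ pairs of blocks as scopes. Let $\pi_e$ be zero exactly when the two strings encode a proper 3-colouring of the subgraph induced by the two blocks. The graph is 3-colourable if and only if $\pi(\alpha)=0$ for some $\alpha$.

Apply Lemma 5 with $r=2$ and $h=1$, and put $\varepsilon=\ell/m^2$. If the graph is not 3-colourable, then $p_{\pi,1}\in\mathcal C$. If it is 3-colourable, some $\alpha$ has $F(z^{R_\alpha})-m=-2\ell/m<-\varepsilon m$, so $p_{\pi,1}\notin\mathcal C(\varepsilon)$. Thus $\varepsilon$-separation returns an inequality exactly when the graph is 3-colourable.

We have $1/\varepsilon=(96q)^2\ell=O(k^3\nu)$. The construction time and $L$ are at most $2^{O(\nu/k)}\mathrm{poly}(\nu)$. The constants in these exponents are absolute. With $\eta=k^{-4}$, the total time is $2^{O(d\nu/k)}\mathrm{poly}(\nu)$. For large enough $k$ this contradicts ETH. □

### 6.4 Scope of the lower bounds

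**Binary trees.** Large branching is not essential. In $I(\mathcal A)$, replace each fan of children by a binary tree and pad the result to a complete binary tree of depth $O(\log n)$. Give the new nodes $b=0$ and $a=m$, and set $y=0$ there in the points $p(c,v)$. These nodes belong to no admissible set and add nothing to $F$, so Lemma 4 is unchanged. The number of nodes grows polynomially. Hence the NP-completeness in Theorem 2, and Theorems 5 and 6, also hold for complete binary trees, one of the shapes tested in [15].

**Stronger relaxations.** The requirement $\mathcal C\subseteq P$ cannot be dropped. On the grid of all levels, consider the following analogue of the facility location formulation [23], in nonnegative variables $\zeta_u$ and $\xi_{ju}$:

$$\sum_u\zeta_u\le s,\qquad\sum_u\xi_{ju}\le x_j,\qquad\xi_{ju}\le w_uy_j,\qquad\zeta_u+\sum_{j\in\mathcal P(i)}\xi_{ju}\ge w_u\quad(t_u\le b_i).$$

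This system is valid for $X_{\rm SLP}$. Put $L_j=s+x(\mathcal P(j))$, and take $\zeta_u$ and $\xi_{ju}$ to be the lengths of the parts of piece $u$ in $(0,s]$ and $(L_j-x_j,L_j]$, respectively.

Now sum the last constraint over the pieces of $(0,b(R)]$, with $i=\rho_R(t_u)$. The terms of node $j$ add up to at most $\min\{x_j,\lambda_j(z^R)y_j\}$, so $F(z^R)\ge b(R)$. Thus $O(mn)$ valid constraints imply all the tree inequalities, although exponentially many can be needed to describe their closure.

## 7 Conclusions and future research

Unless P = NP, the polynomial separation theorem of [15] extends neither to almost large coefficients nor to three-stage uncapacitated lot-sizing. The heuristics of [15] can be replaced by an algorithm with any fixed relative accuracy $\varepsilon$, at a cost of $2^{O(1/\varepsilon)}$. This exponent is optimal for linear formulations that contain the closure and, under ETH, for separation algorithms. A polynomial-time cutting plane routine that always cuts off points outside the closure must therefore use inequalities from a larger family, unless P = NP.

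Three questions remain. Our reductions use many scenarios, so they do not settle separation when the number of scenarios is fixed. They also use sets $R$ that interleave different subtrees, so they do not settle the smaller $(\mathcal Q,S_{\mathcal Q})$ family. Finally, Lemma 5 produces slack matrices directly, and recent semidefinite lower bounds for constraint satisfaction [10] may yield a semidefinite version of Theorem 5.

## References

[1] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: fast subset convolution. *Proc. STOC*, 2007.

[2] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40, 2015.

[3] A. Caprara and A. N. Letchford. On the separation of split cuts and related inequalities. *Mathematical Programming*, 94, 2003.

[4] M. Cygan et al. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12, 2016.

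[5] M. Di Summa and L. A. Wolsey. Lot-sizing on a tree. *Operations Research Letters*, 36:7–13, 2008.

[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[7] R. E. Erickson, C. L. Monma, and A. F. Veinott. Send-and-split method for minimum-concave-cost network flows. *Mathematics of Operations Research*, 12, 1987.

[8] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

[9] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within 1+ε in linear time. *Combinatorica*, 1, 1981.

[10] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[11] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47, 2018. arXiv:1604.07062.

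[12] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] Y. Guan, S. Ahmed, A. J. Miller, and G. L. Nemhauser. On formulations of the stochastic uncapacitated lot-sizing problem. *Operations Research Letters*, 34:241–250, 2006.

[15] Y. Guan, S. Ahmed, and G. L. Nemhauser. Cutting planes for multistage stochastic integer programs. *Operations Research*, 57:287–298, 2009. Numbering follows the manuscript of September 15, 2006.

[16] Y. Guan, S. Ahmed, G. L. Nemhauser, and A. J. Miller. A branch-and-cut algorithm for the stochastic uncapacitated lot-sizing problem. *Mathematical Programming*, 105:55–84, 2006.

[17] Y. Guan and A. J. Miller. Polynomial-time algorithms for stochastic uncapacitated lot-sizing problems. *Operations Research*, 56, 2008.

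[18] O. Günlük and Y. Pochet. Mixing mixed-integer inequalities. *Mathematical Programming*, 90:429–457, 2001.

[19] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[20] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66, 2019.

[21] D. Klabjan, G. L. Nemhauser, and C. Tovey. The complexity of cover inequality separation. *Operations Research Letters*, 23, 1998.

[22] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proc. STOC*, 2017. Numbering follows arXiv:1610.02704.

[23] J. Krarup and O. Bilde. Plant location, set covering and economic lot size: an O(mn)-algorithm for structured problems. In *Numerische Methoden bei Optimierungsaufgaben, Band 3*, Birkhäuser, 1977.

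[24] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41, 1994.

[25] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *Proc. FOCS*, pages 593–602, 2008.

[26] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.
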